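# The Cost of Making Quantum Systems Independent by Measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bars are usually derived for independent and identically distributed (i.i.d.) systems. De Finetti theorems supply such systems only conditionally on a variable that need not be observable. Here we determine how many systems must be measured so that, conditionally on the recorded outcome, $k\ge2$ further systems are close to i.i.d. For randomly permuted $d$-level systems in an arbitrary joint state, and a small constant average error in trace distance, the number is $kd\min\{\sqrt k,d\}$ up to logarithmic factors. Our measurement is collective and does not depend on the source, while the lower bound holds even for a known source. We also show that any procedure giving confidence regions from $m$ i.i.d. copies can be made valid for the post-measurement state of an arbitrary source. This takes $md$ systems up to logarithmic factors, and allows a small constant enlargement of the regions and loss of confidence. The factor $d$ is necessary in the worst case.

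---

Correlations in a shuffled classical sequence can be removed by reading part of it. After about $k^2\ln d$ symbols from an alphabet of size $d$ have been seen, the next $k$ are nearly independent [1]. Quantum sources are more resistant. Consider one that emits copies of a pure state drawn uniformly from $\mathbb C^d$. Any two copies pass the swap test, whatever has been measured before. They can therefore be nearly independent only if each is nearly pure, and this takes a measurement on order $d$ copies. It is not obvious whether mixed or entangled sources cost more. In particular, one may ask whether independence requires full tomography, which takes order $d^2$ copies.

The question arises from the work of Christandl and Renner [2]. They defined the object of tomography to be the post-measurement state of the systems left unmeasured, which is meaningful for every source. For their confidence regions they let the number of these systems tend to infinity, so that the de Finetti theorem provides an i.i.d. description. Finite de Finetti theorems [3], including recent sharper forms [4, 5], approximate a marginal by a *mixture* of i.i.d. states. As the example shows, a conclusion that is true of every component of a mixture can be false of the state that the experimenter holds.

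Independence conditional on an actual outcome can be obtained by the entropic method of Brandão and Harrow [6, 7]. Fawzi, Kueng, Markham and Oufkir [8] used it to make $k$ systems i.i.d. with $O(k^3d^2\ln d)$ systems. They thereby lifted every robust i.i.d. learning algorithm to arbitrary sources at that cost. They obtained a much smaller cost for non-adaptive single-copy algorithms, and asked whether general algorithms admit a similar extension or meet an information-theoretic limit. Alternatively, the proof in [3] can be combined with the tomographic measurement of [9], which gives $O(kd^2)$. Both bounds are at least the cost of full tomography.

In this Letter we find the cost of independence up to logarithmic factors, simultaneously in $k$ and $d$. It is linear in the dimension as long as $k\le d^2$. We also answer the question of [8]: the worst-case overhead is a factor $d$, again up to logarithms.

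We first describe the scenario. We then state the upper bound (Theorem 1) and the matching lower bound (Theorem 2), and finally turn to confidence regions (Corollary 1). All proofs are in the Supplemental Information.

*General Scenario.*—A source emits $N$ systems with Hilbert space $\mathcal H\cong\mathbb C^d$, $d\ge2$. They are permuted at random and the permutation is forgotten. Their joint state $\rho^N$ is thus permutation invariant, and nothing else is assumed. A POVM on $N-k$ of the systems gives an outcome $x$. We write $\rho_x^k$ for the conditional state of the other $k$, and $\rho_x$ for its single-system marginal. Averages over outcomes are denoted by $\langle\cdot\rangle$, and $\Delta(\alpha,\beta)=\frac12\|\alpha-\beta\|_1$. The letters $C,c$ stand for positive universal constants.

*Conditional Independence.*—Our main result is a de Finetti theorem whose mixing variable is a measurement outcome.

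**Theorem 1 (Independence by Measurement).** *For all $d\ge2$ and $1\le k<N$ there is a POVM on $N-k$ systems with the following property. For every permutation-invariant $\rho^N$ there are single-system states $\tau_x$ such that*
$$
\big\langle\Delta(\rho_x^k,\tau_x^{\otimes k})\big\rangle\le C\sqrt{\frac{kd\min\{\sqrt k,d\}\,\ln^3N}{N}} .
$$

The states $\tau_x$ depend on the source, and the experimenter need not know them. For $k$ well below $d^{2/3}$ there are too few systems for tomography, and yet the remaining ones become independent.

**Theorem 2 (Optimality).** *For all $d,k\ge2$ there is a probability measure $\mu$ on states with the following property. Suppose that a POVM on $n$ systems of $\int\sigma^{\otimes(n+k)}d\mu(\sigma)$ achieves $\langle\Delta(\rho_x^k,\tau_x^{\otimes k})\rangle\le1/30$ for some states $\tau_x$. Then*
$$
n\ge c\,kd\min\{\sqrt k,d\}.
$$

The exponent $3/2$ in $k$ comes from balancing two costs. A first measurement learns the $r$ largest eigenvalues and their eigenvectors. About $krd$ systems make the error invisible on $k$ copies.

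What remains has eigenvalues $O(1/r)$. For such a source we construct a measurement on $n$ systems that simulates observing the density matrix through entrywise Gaussian noise, with any variance down to about $1/(nr)$. We then show that a randomly chosen variance near $1/(k^2d)$ decouples $k$ systems. This costs $k^2d/r$ systems, and the two costs agree at $r=\sqrt k$.

*Confidence Regions.*—An *i.i.d. procedure with error $\delta$* consists of a POVM on $m$ systems and a set of states $\Gamma_y$ for each outcome $y$. On every input $\sigma^{\otimes m}$ it must satisfy $\Pr[\sigma\in\Gamma_y]\ge1-\delta$. This covers estimation, prediction and testing, with $\Gamma_y$ the set of states for which $y$ is a correct answer. Let $\Gamma_y^\varepsilon$ be the set of states within trace distance $\varepsilon$ of $\Gamma_y$.

**Corollary 1 (Confidence Regions for Arbitrary Sources).** *For every i.i.d. procedure on $m\ge1$ systems with error $\delta$, and every $N\ge2$, there is a POVM on $N-1$ systems with outcomes $(x,y)$ such that, for all permutation-invariant $\rho^N$ and $0<\varepsilon\le1$,*
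$$
\Pr\big[\rho_{x,y}\notin\Gamma_y^\varepsilon\big]\le\delta+\frac C\varepsilon\sqrt{\frac{md\ln^3N}{N}} .
$$
*Conversely, there is an i.i.d. procedure with $m=O(1)$ and $\delta=0.01$ for which error probability at most $0.1$ on all sources, at $\varepsilon=0.01$, requires $N\ge d/2$.*

The corresponding bound in [8] has $m^3d^2\ln d$ in place of $md\ln^3N$. The corollary is cheaper than Theorem 1 because the $m$ systems may be modified slightly before they are handed to the i.i.d. procedure.

*Conclusion.*—The i.i.d. assumption can be enforced by a measurement. In high dimension this can be much cheaper than learning the state.

Our first measurement is a version of the pretty good measurement for the Hilbert–Schmidt measure, whose relation to purifications was found in [9]. Large and small eigenvalues are also treated separately in spectrum estimation [10]. Decoupling by Gaussian observations of random strength is Eldan's stochastic localization [11]. Deriving monotonicity of relative entropy from a Schwarz inequality follows Kosaki and Petz [12]. The new ingredients are a physical realization of the Gaussian observations for entangled sources, and an inequality that trades quantum systems for those observations.

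Other recent work without the i.i.d. assumption concerns the time-averaged state [13] or the state of the measured sample itself [14]. We do not give efficient circuits for our measurement, and we do not claim that the logarithms or the dependence on the error are optimal.

---

# Supplemental Information

Section 1 proves the upper bounds and Section 2 the lower bounds. Section 3 contains remarks.

## 1 Statements and Proofs

By Schur–Weyl duality, a tensor power decomposes into blocks labelled by Young diagrams $\lambda$. We call the result of measuring this label the *shape*. A state is *$L$-flat* if it is supported on blocks whose first row satisfies $\lambda_1\le L$. By the branching rule, marginals of $L$-flat states are $L$-flat. Permutation-invariant operators commute with the block projectors.

Both upper bounds follow from one statement.

**Proposition 1.** *Let $1\le r\le d$ and $1\le k\le n/2$ be integers. There is a POVM on $n+\lfloor n/2\rfloor$ systems, and a single-system channel $\Lambda_x$ for each outcome, such that the following holds. For every permutation-invariant $\rho^{2n}$ there are states $\tau_x$ with*
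$$
\big\langle\Delta\big((\Lambda_x^{\otimes j}\otimes\mathrm{id})\rho_x^k,\ \rho_x^k\big)\big\rangle\le C\sqrt{jrd\ln n/n}\qquad(1\le j\le k),\tag{1}
$$
$$
\big\langle\Delta\big(\Lambda_x^{\otimes k}\rho_x^k,\ \tau_x^{\otimes k}\big)\big\rangle\le C\sqrt{\frac{rd\ln n}{n}}+C\,\mathbf 1_{r<d}\sqrt{\frac{k^2d\ln^3n}{rn}} .\tag{2}
$$

*Proof of Theorem 1.* We may assume that the stated bound is below 1. Take $n=\lfloor N/2\rfloor$, $r=\min\{\lceil\sqrt k\rceil,d\}$ and $j=k$, and add (1) and (2). ∎

*Proof of the upper bound in Corollary 1.* Again assume that the bound is below 1. Take $n=\lfloor N/2\rfloor$, $k=m+1$, $r=\min\{m,d\}$ and $j=1$. By (1) and (2), the state $(\Lambda_x^{\otimes m}\otimes\mathrm{id})\rho_x^{m+1}$ has average distance $a\le C\sqrt{md\ln^3N/N}$ from $\tau_x^{\otimes(m+1)}$.

Run the i.i.d. procedure on the $m$ processed systems. Then $\Pr[\tau_x\notin\Gamma_y]\le\delta+a$ and $\langle\Delta(\rho_{x,y},\tau_x)\rangle\le2a$. Markov's inequality bounds the error probability by $\delta+a+2a/\varepsilon$. ∎

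In proving Proposition 1 we assume $rd\ln n\le cn$ for a small constant $c$. Otherwise its bounds are trivial.

### 1.1 Removing the large eigenvalues

Let $\mathcal K\cong\mathcal H$ and let $\gamma$ be the standard complex Gaussian measure on vectors $Z\in\mathcal H\otimes\mathcal K$. Put $\Omega=\mathrm{tr}_{\mathcal K}|Z\rangle\langle Z|$. The operator $\Xi=\int\Omega^{\otimes n}d\gamma$ is positive definite. By Wick's formula it is a linear combination of permutations, so it commutes with every tensor power $X^{\otimes n}$. Hence
$$
M(d\Omega)=\Xi^{-1}\Omega^{\otimes n}\gamma(d\Omega)
$$
is a POVM on $\mathcal H^{\otimes n}$. For Hermitian $O<1$, the substitution $Z\mapsto(1-O)^{-1/2}Z$ gives
$$
\int e^{\mathrm{tr}\,O\Omega}M(d\Omega)=\det(1-O)^{-d}\,\big[(1-O)^{-1}\big]^{\otimes n}.\tag{3}
$$

The state $\rho^{2n}$ has a purification $\varrho^{2n}$ in the symmetric subspace of $(\mathcal H\otimes\mathcal K)^{\otimes2n}$ [3]. On the symmetric subspace of $n$ such systems, $|Z\rangle\langle Z|^{\otimes n}\gamma(dZ)/n!$ is a POVM. The same substitution shows that its marginal on $\Omega$ also satisfies (3). By uniqueness of Laplace transforms, we may analyse $M$ as if $Z$ were measured and only $\Omega$ kept.

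Let $\Pi$ project onto the top $r$ eigenvectors of $\Omega$, and let $\Pi^\perp=1-\Pi$. Define a channel from $\mathcal H$ to $\mathcal H\oplus\mathcal H$ by
$$
\mathcal F(\sigma)=\Pi^\perp\sigma\Pi^\perp\ \oplus\ \mathrm{tr}(\Pi\sigma)\,\frac1d .
$$
Let $\mathcal R$ measure which summand is occupied, keep the system if it is the first, and otherwise prepare $\Pi\Omega/\mathrm{tr}\,\Pi\Omega$. Put $\Lambda=\mathcal R\circ\mathcal F$. All three channels depend on $\Omega$.

**Lemma 1.** *Apply $M$ to $n$ systems of $\rho^{2n}$, and let $\rho^n_\Omega$ be the conditional state of the others.*

*(a) Applying $\Lambda$ to $j$ systems changes $\rho^n_\Omega$ by at most $C\sqrt{jrd\ln n/n}$ in average trace distance.*

*(b) The shape of $\mathcal F^{\otimes n}(\rho^n_\Omega)$ has $\lambda_1>50n/r$ with total probability at most $2e^{-n/r}$.*

*Proof of (a).* Fix a nonzero projector $V$ on $\mathcal H\otimes\mathcal K$, of rank $g$. Let $B_V(Z)$ project onto the vectors in its range that are orthogonal to $Z$. We claim that, for $l\le n$,
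$$
\big\langle\mathrm{tr}\,\varrho_Z^l\,B_V(Z)^{\otimes l}\big\rangle\le g(g+1)\cdots(g+l-1)\,n^{-l}.\tag{4}
$$
It suffices to treat a symmetric unit vector $\Psi$ on $n+l$ systems. The function $F(Z)=\langle Z^{\otimes(n+l)}|\Psi\rangle/\sqrt{(n+l)!}$ is a polynomial in $\bar Z$ of unit norm in $L^2(\gamma)$. The left side of (4) equals
$$
\frac{n!}{(n+l)!}\int\big\|B_V^{\otimes l}\,\nabla_{\bar Z}^{\otimes l}F\big\|^2d\gamma .
$$
Since $B_VZ=0$, we may replace each $\nabla_{\bar Z}$ by $\nabla_{\bar Z}-Z$, and then use $B_V\le V$. The operators $Z_a-\partial_{\bar Z_a}$ are the adjoints of $\partial_{Z_a}$ in $L^2(\gamma)$. They are canonical creation operators, and $F$ is a vacuum for them because $\partial_{Z_a}F=0$. Summing the squared norms over all $l$-tuples from $g$ modes gives $g(g+1)\cdots(g+l-1)$. This proves (4).

Put $q_V(Z)=\mathrm{tr}\,\varrho_ZB_V(Z)$. Jensen's inequality, binomial expansion and (4) give
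$$
\big\langle(3/2)^{nq_V}\big\rangle\le\big\langle\mathrm{tr}\,\varrho_Z^n(1+B_V/2)^{\otimes n}\big\rangle\le2^g.\tag{5}
$$

Now let $\Pi'$ project onto the top $r$ Schmidt vectors of $Z$ in $\mathcal K$. Put $V_*=1-\Pi^\perp\otimes\Pi'^\perp$, which has rank at most $2rd$. Choose an $n^{-2}$-net $\mathcal E$ of the rank-$r$ projectors in operator norm, with $\ln|\mathcal E|\le Crd\ln n$. Since $\|V_*Z\|\ge\|Z\|/\sqrt d$, replacing $\Pi,\Pi'$ by their nearest net points changes $B_{V_*}$ by at most $10\sqrt d/n^2$. Summing (5) over pairs of net points therefore gives
$$
\langle q_{V_*}\rangle\le Crd\ln n/n .
$$

The projector $1-B_{V_*}$ has range
$$
\mathbb C\,(\Pi\otimes\Pi')Z\ \oplus\ (\Pi^\perp\mathcal H\otimes\Pi'^\perp\mathcal K).
$$
If one system of a joint state is supported there, then after tracing out its factor $\mathcal K$ the joint state is invariant under $\Lambda$ on that system. Projecting $j$ systems onto this range fails with probability at most $jq_{V_*}$. It thus changes the state by at most $\sqrt{jq_{V_*}}$. The triangle inequality and convexity prove (a). ∎

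*Proof of (b).* Put $\kappa=\mathrm{tr}(\Pi\Omega)/r$. For $\Pi_0\in\mathcal E$, equation (3) gives $\langle e^{\mathrm{tr}\,\Pi_0\Omega/2}\rangle\le2^{n+rd}$. Also $\mathrm{tr}\,\Pi\Omega\le2\max_{\mathcal E}\mathrm{tr}\,\Pi_0\Omega$, because $\mathrm{tr}\,\Omega\le d\,\mathrm{tr}\,\Pi\Omega$. A union bound yields
$$
\Pr[\kappa>8n/r]\le e^{-n}.\tag{6}
$$

For a vector $w$ write $J(w)=(1+\frac12|w\rangle\langle w|)^{\otimes n}$. For a unit vector $w\in\mathcal H$, with projector $W$, equation (3) gives
$$
\big\langle e^{-\langle w|\Omega|w\rangle}\,\mathrm{tr}\,\rho^n_\Omega J(w)\big\rangle=2^{-d}\,\mathrm{tr}\,\rho^{2n}\big[(1-\tfrac12W)\otimes(1+\tfrac12W)\big]^{\otimes n}\le2^{-d}.\tag{7}
$$
Indeed, symmetrizing each pair of systems turns the bracket into $1-\frac14W\otimes W$.

Fix $\Omega$ and let $w$ be uniform on the unit sphere. Averaging over the phase of $\Pi w$ leaves $\langle w|\Omega|w\rangle$ unchanged. It turns $|w\rangle\langle w|^{\otimes l}$ into a sum of positive operators, one of which is $|\Pi^\perp w\rangle\langle\Pi^\perp w|^{\otimes l}$. Moreover, the mean of $\langle w|\Omega|w\rangle$ given $\Pi^\perp w$ is at most $\kappa$. Hence
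$$
\int e^{-\langle w|\Omega|w\rangle}J(w)\,dw\ge e^{-\kappa}\int J(\Pi^\perp w)\,dw .\tag{8}
$$

If $v=v_1\oplus v_2$ is a uniform unit vector in $\mathcal H\oplus\mathcal H$, then $w=v_1/\|v_1\|$ is uniform in $\mathcal H$. Since $\mathcal F^\dagger(|v\rangle\langle v|)\le|\Pi^\perp w\rangle\langle\Pi^\perp w|+1/d$,
$$
\mathcal F^{\dagger\otimes n}\Big(\int J(v)\,dv\Big)\le e^{n/2d}\int J(\Pi^\perp w)\,dw .\tag{9}
$$

The operator $\int J(v)dv$ is a scalar on each block $\lambda$. Evaluate it on a highest weight vector, and keep only those $v$ whose first coordinate has squared modulus at least $1/2$. They have measure $2^{1-2d}$, and the mean occupation of such a $v$ is at least $\lambda_1/2$. By Jensen's inequality the scalar is at least $2^{-2d}(3/2)^{\lambda_1/2}\ge2^{-2d}e^{\lambda_1/5}$.

Together with (7)–(9), this shows $\langle e^{\lambda_1/5-\kappa}\rangle\le2^de^{n/2d}\le e^{n/r}$. Markov's inequality and (6) prove (b). ∎

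### 1.2 A Gaussian measurement for flat sources

We now work in dimension $d'$, later set to $2d$. Let $G$ be a Hermitian matrix with independent standard Gaussian coordinates in a Hilbert–Schmidt orthonormal basis. For Hermitian $Y$, $u\ge0$ and $\nu>0$, define
$$
M_m(Y,u)=\mathbb E_G\Big(1+\frac{Y+i\sqrt u\,G}{\nu}\Big)^{\otimes m}.
$$
If $m$ is Poisson with mean $\nu$, the average of $\mathrm{tr}\,M_m\sigma^{\otimes m}$ is $\exp(\mathrm{tr}\,Y\sigma-\frac u2\mathrm{tr}\,\sigma^2)$. This is the likelihood ratio of a Brownian motion with drift $\sigma$. To obtain a measurement we need positivity.

**Lemma 2.** *If $Y\ge-\nu/2$ and $u\le\nu^2/(16(L+d'))$, then $M_m(Y,u)\ge0$ on every block with $\lambda_1\le L$.*

*Proof.* With $\beta=2\sqrt u/\nu$,
$$
M_m=\sum_{S\subseteq[m]}2^{-|S|}\,\mathbb E(1+i\beta G)^{\otimes S}\otimes\big(\tfrac12+Y/\nu\big)^{\otimes S^c}.
$$
By the branching rule, it suffices to show that $\mathbb E(1+i\beta G)^{\otimes S}$ is positive on blocks with $\lambda_1\le L$. On such a block it is a real scalar, proportional to the mean of the Schur polynomial $s_\lambda(1+i\beta G)$. It equals 1 at $\beta=0$. So we only need $\mathbb E\,s_\lambda(a+iG)\ne0$ for $a\ge2\sqrt{L+d'}$.

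Put $l_p=\lambda_p+d'-p$. The Hermite polynomials satisfy $He_l(a)=\mathbb E(a+ig)^l$ and $\mathbb E f(g)He_j(g)=\mathbb Ef^{(j)}(g)$ for a standard Gaussian $g$. Insert the determinant formula for $s_\lambda$ into the eigenvalue density of $G$, and write the remaining Vandermonde factor as $\det[He_j(g_b)]$. Andréief's identity then shows that $\mathbb E\,s_\lambda(a+iG)$ is a nonzero multiple of the Wronskian
$$
\det\big[He_{l_p}^{(j)}(a)\big]_{1\le p\le d',\ 0\le j<d'} .
$$

Suppose that it vanishes. Then a nonzero real combination $f$ of the functions $He_{l_p}(y)e^{-y^2/4}$ vanishes to order $d'$ at $y=a$. These are eigenfunctions of $\mathcal L=-\partial_y^2+(y^2-a^2)/4$ with eigenvalues $-b_p$, where $b_p=a^2/4-l_p-\frac12>0$. Thus $\prod_p(\mathcal L+b_p)f=0$.

On $[a,\infty)$ the potential of $\mathcal L$ is nonnegative. For $j\le d'$, integration by parts gives $\int_a^\infty f\mathcal L^jf\ge0$, since all boundary terms vanish. Therefore
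$$
0=\int_a^\infty f\prod_p(\mathcal L+b_p)f\ \ge\ \prod_pb_p\int_a^\infty f^2>0,
$$
a contradiction. ∎

Fix $n\ge3$, $k\le n/2$ and $L\ge20d'\ln n$. Set
$$
\nu=n/8,\qquad m_0=\lfloor n/2\rfloor,\qquad s=\frac{\nu^2}{32(L+d')} .
$$
Let $\pi_m\propto\nu^m/m!$ be a probability distribution on $0\le m\le m_0$. Let $Y_u$, $0\le u\le2s$, be standard Brownian motion on the Hermitian matrices. From now on $\mathbb E$ is its expectation, and $\mathbb E_u$ is the conditional expectation given the path up to time $u$. Let $\theta$ be the first time at which $Y$ has the eigenvalue $-\nu/2$.

The polynomial $M_m$ solves the backward heat equation. Hence $M_m(Y_{u\wedge\theta},u\wedge\theta)$ is a martingale starting at the identity. By Lemma 2 it is a POVM density with respect to Wiener measure on the blocks with $\lambda_1\le L$. On the other blocks we use the identity as density.

The *Gaussian measurement* draws $u$ uniformly from $[0,s]$ and $m$ from $\pi$, and applies this POVM to $m$ systems. It reports $u$ and the path up to time $u$, but not $m$. Altogether it is a POVM on $m_0$ systems.

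Let $\rho^n$ be permutation invariant and $L$-flat. The unnormalized conditional state of $j\le k$ unmeasured systems is the positive martingale
$$
\omega_u^j=\sum_{m\le m_0}\pi_m\,\mathrm{tr}_{1..m}\big[M_m(Y_{u\wedge\theta},u\wedge\theta)\,\rho^{m+j}\big].
$$
Its trace $p_u>0$ is the density of the outcome. Let $\omega'^{\,j}_u$ be the same sum without the term $m=m_0$, multiplied by $\mathbf 1_{u<\theta}$.

**Lemma 3.** *For $u\le2s$ and $j<k$,*
$$
d\omega_u^j=\mathrm{tr}_{j+1}\big[(1\otimes dY_u)\,\omega'^{\,j+1}_u\big].\tag{10}
$$
*Moreover, $0\le\omega'_u\le\omega_u$ and $\mathbb E\,\mathrm{tr}(\omega_u-\omega'_u)\le\xi:=Cn^{-4}$.*

*Proof.* Equation (10) follows from Itô's formula, permutation invariance and $\pi_mm/\nu=\pi_{m-1}$. The operator inequalities hold because every term of the sum is positive. The omitted term has expected trace $\pi_{m_0}\le Ce^{-cn}$.

It remains to bound the probability of $\theta\le2s$ under the law with density $p_{2s}$. By Girsanov's theorem, $Y$ is then a Brownian motion plus the drift $\omega'^{\,1}_u/p_u\ge0$. Stopping thus requires the Brownian part to reach operator norm $\nu/2$. A $1/4$-net of the unit sphere bounds this probability by
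$$
2\cdot9^{2d'}e^{-\nu^2/(64s)}=2\cdot9^{2d'}e^{-(L+d')/2}\le2n^{-4}.\qquad∎
$$

### 1.3 Trading a quantum system for observation time

Let $\mathcal N_\eta(\sigma)=(1-\eta)\sigma+\eta\,\mathrm{tr}(\sigma)/d'$. The next lemma says that one system depolarized by $\mathcal N_\eta$ carries essentially no more information than continuing the observation for a time
$$
t_\eta=d'\,\frac{1-\eta}{\eta}\ln\frac1\eta .
$$
We use $D(\alpha\|\beta)=\mathrm{tr}\,\alpha(\ln\alpha-\ln\beta)$ also for unnormalized positive operators.

**Lemma 4.** *Let $0<\eta\le1/2$ and $u+t_\eta\le2s$. Divide at most $k$ unmeasured systems into one system $B$ and the rest $R$. There is a positive operator $\bar\omega^{BR}$, determined by the path up to time $u$, with trace $p_u$ and*
$$
\mathbb E\,\big\|\bar\omega^{BR}-(\mathcal N_\eta\otimes\mathrm{id})\,\omega_u^{BR}\big\|_1\le2\xi ,\tag{11}
$$
*such that all completely positive maps $\mathcal A,\mathcal B$ on $R$ with a common output space satisfy*
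$$
D\big(\mathcal A\bar\omega^{BR}\,\big\|\,\mathcal B\bar\omega^{BR}\big)\le\mathbb E_u\,D\big(\mathcal A\omega^R_{u+t_\eta}\,\big\|\,\mathcal B\omega^R_{u+t_\eta}\big).\tag{12}
$$

*Proof.* Write $t=t_\eta$ and $v_0=d'\ln(1/\eta)$, so that $v_0/(v_0+t)=\eta$. Define
$$
\tilde\omega_v=\omega'^{\,BR}_{u+v}+\frac1{d'}\otimes\big(\omega^R_{u+v}-\omega'^{\,R}_{u+v}\big),\qquad
\bar\omega=\frac\eta{d'}\otimes\omega^R_u+\frac{1-\eta}{t}\int_0^t\mathbb E_u\tilde\omega_v\,dv .
$$
The operator $\tilde\omega_v$ is positive and has marginal $\omega^R_{u+v}$. Lemma 3 and the martingale property give (11).

Write an operator on $BR$ as $T=1\otimes T_0+\sum_aO_a\otimes T_a$, with $O_a$ an orthonormal basis of the traceless Hermitian matrices. Define operators on $R$ by
$$
\hat T_v=(v_0+v)T_0+\sum_a\mathrm{tr}\big[O_a(Y_{u+v}-Y_u)\big]\,T_a .
$$
Put $f(v)=\mathbb E_u\mathrm{tr}\,\omega^R_{u+v}\hat T_v^\dagger\hat T_v$ and $b=\sum_a\mathrm{tr}\,\omega_u^RT_a^\dagger T_a$. Itô's formula, (10) and the Cauchy–Schwarz inequality give
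$$
f'(v)=b+2\,\mathrm{Re}\,\mathbb E_u\mathrm{tr}\big[\tilde\omega_v(1\otimes\hat T_v)^\dagger T\big]
\le b+\frac{f(v)}{v_0+v}+(v_0+v)\,\mathbb E_u\mathrm{tr}\,\tilde\omega_vT^\dagger T .
$$
Integrating the resulting bound on the derivative of $f(v)/(v_0+v)$, we find
$$
\frac{f(t)}{v_0+t}\le v_0\,\mathrm{tr}\,\omega_u^RT_0^\dagger T_0+b\ln\frac1\eta+\int_0^t\mathbb E_u\mathrm{tr}\,\tilde\omega_vT^\dagger T\,dv .
$$
By the choice of $v_0$, the first two terms add up to $v_0\,\mathrm{tr}[(\frac1{d'}\otimes\omega_u^R)T^\dagger T]$. Hence $\hat T=\hat T_t/(v_0+t)$ satisfies
$$
\mathbb E_u\,\mathrm{tr}\,\omega^R_{u+t}\hat T^\dagger\hat T\le\mathrm{tr}\,\bar\omega\,T^\dagger T.\tag{13}
$$
For each path, the map $T\mapsto\hat T$ is linear, unital and commutes with taking adjoints. The derivation of (13) is unchanged if a completely positive map is first applied to $R$.

We now use the variational formula [12]
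$$
D(\alpha\|\beta)=\int_0^\infty\Big[\frac{\mathrm{tr}\,\alpha}{1+z}-\min_T\Big(\mathrm{tr}\,\alpha(1-T)^\dagger(1-T)+\frac1z\mathrm{tr}\,\beta\,TT^\dagger\Big)\Big]\frac{dz}z .
$$
It can be checked entrywise in eigenbases of $\alpha$ and $\beta$. For each $z$, take a minimizer $T$ for the left side of (12), and use $\hat T$ as a trial operator on the right. Apply (13) with $\mathcal A$ to $1-T$, and with $\mathcal B$ to $T^\dagger$. The terms $\mathrm{tr}\,\alpha$ agree in expectation, so (12) follows. The integrals may be exchanged because the integrand, including the factor $1/z$, is at least $(\mathrm{tr}\,\alpha-\mathrm{tr}\,\beta)/(1+z)^2$. ∎

### 1.4 Decoupling

We remove the depolarization in steps. Weak depolarization needs a long observation time. However, the entropy difference that controls the corresponding step has a proportionally small range.

**Lemma 5.** *Let $n\ge3$, $k\le n/2$ and $L\ge20d'\ln n$. After the Gaussian measurement on a permutation-invariant $L$-flat state $\rho^n$, the average distance of $\rho_x^k$ from the set of i.i.d. states is at most $C\sqrt\Theta$, where $\Theta=k^2d'\ln^3n/s$.*

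*Proof.* We may assume that $\Theta$ is below a small constant. Let $\eta_*$ be the smallest power of two that is at least $\Theta/k$. For dyadic $\eta\in[\eta_*,1/2]$ we then have $\ln(d'/\eta)\le C\ln n$ and $kt_\eta\le s$.

For a permutation-invariant state $\alpha^k$ with marginal $\alpha$, put
$$
K(\eta)=D\big(\mathcal N_\eta^{\otimes k}\alpha^k\,\big\|\,(\mathcal N_\eta\alpha)^{\otimes k}\big),
$$
so that $K(1)=0$. Label the systems $A,B_1,\dots,B_{k-1}$, and let superscripts indicate depolarization. For fixed $\eta$, define
$$
\Phi_j=S(A^{2\eta}|B_1^\eta\cdots B_j^\eta)-S(A^\eta|B_1^\eta\cdots B_j^\eta).
$$
The system $A^{2\eta}$ arises from $A^\eta$ through a channel. Dilating it to an isometry with environment $E$ gives
$$
\Phi_j=D\big(\alpha_{EA^{2\eta}B_1^\eta\cdots B_j^\eta}\,\big\|\,1_E\otimes\alpha_{A^{2\eta}B_1^\eta\cdots B_j^\eta}\big).\tag{14}
$$

Increase the depolarization from $\eta$ to $2\eta$ on one system at a time. Each step lowers the total correlation by $I(A^\eta:X)-I(A^{2\eta}:X)$. Here $X$ consists of the other systems, each depolarized by $\eta$ or $2\eta$. Data processing in (14) gives
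$$
K(\eta)-K(2\eta)\le k\,(\Phi_{k-1}-\Phi_0).\tag{15}
$$

Let $\phi_j(u)$ be the outcome average of $\Phi_j$ for the state $\omega_u^k/p_u$. Apply Lemma 4 to (14), with $B=B_j$. To pass from $\bar\omega$ to the actual state, use (11) and continuity of conditional entropy [15]: a change $\epsilon$ in trace distance changes $S(A|X)$ by at most $C\sqrt\epsilon\ln d'$, whatever the dimension of $X$. We obtain
$$
\phi_j(u)\le\phi_{j-1}(u+t_\eta)+Cn^{-2}\ln d' .
$$
Iteration gives
$$
\phi_{k-1}(u)-\phi_0(u)\le\phi_0\big(u+(k-1)t_\eta\big)-\phi_0(u)+Ckn^{-2}\ln d' .
$$

The states of $A^\eta$ and $A^{2\eta}$ are within trace distance $\eta$. By the Fannes inequality, $|\phi_0|\le C\eta\ln(d'/\eta)$. When we average over $u\in[0,s]$, only two intervals of length at most $kt_\eta$ survive in the difference. Since $s\le n^2$, (15) yields
$$
\big\langle K(\eta)-K(2\eta)\big\rangle\le Ck\,\frac{kt_\eta}s\,\eta\ln\frac{d'}\eta+Ck^2n^{-2}\ln d'\le C\,\frac{k^2d'\ln^2n}s .
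$$

There are $O(\ln n)$ values of $\eta$, so $\langle K(\eta_*)\rangle\le C\Theta$. By Pinsker's inequality, the depolarized state has average distance at most $C\sqrt\Theta$ from an i.i.d. state. Removing the depolarization costs at most $k\eta_*\le2\Theta$. ∎

*Proof of Proposition 1.* Apply $M$ to the first $n$ systems. Apply $\mathcal F$ to $m_0$ further systems, and perform the Gaussian measurement on them with $d'=2d$ and $L=50n/r$. The assumption $rd\ln n\le cn$ ensures that $L\ge20d'\ln n$, and $s$ is of order $nr$. The outcome $x$ consists of $\Omega$, $u$ and the path. We set $\Lambda_x=\Lambda$.

The second measurement does not touch the $k$ remaining systems. So (1) follows from Lemma 1(a) and monotonicity of the trace distance.

The state $\mathcal F^{\otimes n}(\rho_\Omega^n)$ is permutation invariant. By Lemma 1(b), it is a mixture of a permutation-invariant $L$-flat state and a remainder of average weight at most $2e^{-n/r}\le2r/n$. Apply Lemma 5 to the flat part. The average distance of $\mathcal F^{\otimes k}\rho_x^k$ from the i.i.d. states is then at most
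$$
2r/n+C\sqrt{k^2d\ln^3n/(rn)} .
$$
Applying $\mathcal R^{\otimes k}$ gives (2) for $r<d$. For $r=d$ the channel $\Lambda$ has a constant output, and the left side of (2) can be made zero. ∎

## 2 Lower Bounds

We use three known facts.

**(F1)** After any measurement on $n$ copies of a uniformly random pure state in $\mathbb C^d$, the largest eigenvalue of $\rho_x$ has mean at most $(n+1)/(n+d)$ [16].

**(F2)** The shape of $\tau^{\otimes k}$ is distributed as the RSK shape of a word of $k$ independent letters. The letter probabilities are the eigenvalues of $\tau$, in any order. The number of rows is the length of the longest strictly decreasing subsequence (see [17]).

**(F3)** If $a_1\ge\dots\ge a_d$ are these eigenvalues, the mean of $\lambda_i$ differs from $ka_i$ by at most $2\sqrt k$ [17].

The hard source is a random projector, as in lower bounds for tomography [18]. The new point is that independence forces the projector to be learned.

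*Proof of Theorem 2.* Let $\mu$ be the law of $P/r$, where $P$ is a uniformly random projector of rank $r$. Write $\delta_x=\Delta(\rho_x^k,\tau_x^{\otimes k})$ and $k_0=4e^9$.

For $k<k_0$ take $r=1$. Two systems of $\rho_x^k$ pass the swap test with certainty, so $\mathrm{tr}\,\tau_x^2\ge1-2\delta_x$. Hence $\|\rho_x\|_\infty\ge1-3\delta_x$. By (F1), $(n+1)/(n+d)\ge0.9$. This gives $n\ge4d$, which suffices for bounded $k$.

For $k\ge k_0$ take $r=\min\{\lfloor\sqrt k/16\rfloor,\lfloor d/2\rfloor\}$. Let $a_i$ be the ordered eigenvalues of $\tau_x$, let $Q_x$ project onto its top $r$ eigenvectors, and put $q=\sum_{i>r}a_i$. We first show that
$$
\mathrm{tr}\,Q_x^{\otimes k}\rho_x^k\ge1-5\delta_x.\tag{16}
$$
We may assume $\delta_x\le1/4$. The shape of $\rho_x^k$ has the same law as that of $(P/r)^{\otimes k}$, and $\lambda_r\le k/r$ always. Using (F3) for both $P/r$ and $\tau_x$ gives
$$
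a_r\ge\frac{1-\delta_x}r-\frac4{\sqrt k}\ge\frac1{2r}.
$$

In (F2), assign $a_1$ to the largest letter, $a_2$ to the next, and so on. The expected time to see the $r$ largest letters in decreasing order is $\sum_{i\le r}1/a_i\le2r^2$. With probability at least $1/2$ this happens in the first half of the word. Any smaller letter in the second half then produces more than $r$ rows. Under $\rho_x^k$ there are never more than $r$ rows, so
$$
\delta_x\ge\tfrac12\big(1-(1-q)^{k/2}\big).
$$
Thus $\mathrm{tr}\,Q_x^{\otimes k}\tau_x^{\otimes k}=(1-q)^k\ge1-4\delta_x$, which proves (16).

Averaging (16) shows that $(\mathrm{tr}\,Q_xP/r)^k$ has mean at least $5/6$. Therefore
$$
\Pr\big[\mathrm{tr}\,Q_xP\ge r(1-2/k)\big]\ge\tfrac56-e^{-2}\ge\tfrac12 .\tag{17}
$$

We now bound this probability from above. Put $g=r(d-r)\ge rd/2$. By Schur's lemma and Weyl's dimension formula, on a block with at most $r$ rows the operator $\int P^{\otimes n}dP$ is the inverse of the scalar
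$$
\prod_{i\le r<j\le d}\Big(1+\frac{\lambda_i}{j-i}\Big)\le\prod_{i\le r}\binom{\lambda_i+d-r}{d-r}\le\big[e(1+n/g)\big]^g .
$$
Hence $P^{\otimes n}\le[e(1+n/g)]^g\int P'^{\otimes n}dP'$. As in [2], at the cost of this factor we may treat $Q_x$ as independent of $P$.

For fixed $Q$, let $h$ be the product of the squared cosines of the principal angles between $Q$ and $P$. On the event in (17), the squared sines sum to at most $2r/k\le1/2$, so $h\ge e^{-4r/k}$. The function $h^{kd}$ is the squared overlap of highest weight vectors in the representation with $r$ rows of length $kd$. That representation has dimension at least $k^g$, so Schur orthogonality gives $\int h^{kd}dP\le k^{-g}$. The event thus has Haar measure at most $e^{4rd}k^{-g}\le(e^8/k)^g$.

With (17) we obtain $\frac12\le[e^9(1+n/g)/k]^g$. Since $k\ge k_0$, this implies $n\ge kg/(4e^9)\ge c\,kd\min\{\sqrt k,d\}$. ∎

*Proof of the converse in Corollary 1.* Take the two regions
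$$
\Gamma_1=\{\sigma:\|\sigma\|_\infty\ge0.9\},\qquad\Gamma_0=\{\sigma:\|\sigma\|_\infty\le0.95\}.
$$
States outside $\Gamma_0$ have purity above $0.9$, and states outside $\Gamma_1$ have purity at most $0.82$. A constant number of swap tests therefore gives an i.i.d. procedure with error $0.01$.

Suppose that a measurement on $n$ systems has error at most $0.1$ on all sources, at $\varepsilon=0.01$. On every pure i.i.d. source it must answer $y=1$ with probability at least $0.9$. The same then holds on their uniform mixture. On that source, with probability at least $0.8$, the conditional state has an eigenvalue of at least $0.89$. By (F1), $(n+1)/(n+d)\ge0.71$, so $n\ge d/2$. ∎

## 3 Remarks

For $r=d$ no net is needed. Equation (4), with $V=1$ and $l=1$, shows that the estimate $\Omega/\mathrm{tr}\,\Omega$ has mean infidelity at most $d^2/n$ with the post-measurement state of an unmeasured system. This holds for every permutation-invariant source and has the same order as the optimal i.i.d. rate [9].

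Theorems 1 and 2 match up to logarithms for all $d,k\ge2$. Corollary 1 determines the largest possible ratio $N/m$ up to logarithms. It does not assert that $md$ systems are necessary for every $m$. Theorem 2 does not decide this, because the enlargement of the regions leaves additional freedom.
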